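# Exact Speed Thresholds for Line-of-Sight Safety Certificates Against a Maneuvering Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collision-cone and parabolic control barrier functions certify safety from relative position and velocity alone. A robot cannot brake at its lowest speed or accelerate at its highest, and the relative state does not reveal when this is the case. We ask when any forward invariant certificate of this kind exists, whatever its shape or regularity. We consider a planar kinematic bicycle, referred to its rear axle, with speed in $[v_-,v_+]$ and $v_->0$. It faces one obstacle whose speed is at most $V$ and whose acceleration is bounded in norm by a constant below the robot's actuation authority. We prove that a certificate exists if and only if $V\le V^*$, and give $V^*$ in closed form. The threshold is below the mean of the two speed limits, although the robot can outrun any sufficiently distant obstacle with $V<v_+$. For $V<V^*$ we construct line-of-sight certificates that cover, at long range, relative speeds arbitrarily close to an explicit floor. No certificate reaches below this floor, which is positive exactly when $V>v_-$. For unicycle obstacles we bracket the threshold, and we determine it when the robot's speed is constant.

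## I. Introduction

A safe set described in relative coordinates is the same whatever the robot's own velocity may be. This makes such sets compact to describe and easy to evaluate. The robot's ability to defend them, however, does depend on its own velocity. The same relative state can arise when the robot is free to brake and when it is already at its minimum speed.

Control Barrier Functions (CBFs) [2] built on velocity obstacles [3] are usually of this relative type. Examples are the collision-cone barrier [4] and the parabolic barrier of Park, Kim and Panagou [5], both expressed in the line-of-sight (LoS) frame. Sah, Banday and Keshavan [1] extended the parabolic barrier to obstacles that maneuver. They showed that the robot and the obstacle act on it through a common gain. This leads to a comparison $\kappa<c_{\min}$ between obstacle capability and robot authority, supplemented by a drift condition. Their analysis assumes that the robot's speed lies in an interval, but allows both signs of acceleration at every speed. Their guarantee is conditional on feasibility and on the relative speed staying above a design constant.

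Speed restrictions have been treated for particular barriers. Haraldsen, Wiig and Pettersen [6] give sufficient conditions for the velocity obstacle method at constant speed. With Ames [7], they treat variable speed using barriers that depend on the absolute velocities. Kashiri and Yazıcıoğlu [8] note that the speed assumption of [5] is not enforced by its controller. They propose a barrier that depends on the robot's own speed, for obstacles of constant velocity. These results do not say whether some other function of the relative state could succeed where a given one fails.

Differential games describe robustly invariant sets without fixing their shape [10]. It is also known that coordinates omitted from a safety analysis act as disturbances [11], and closure of relative coordinates has been studied for learned barriers [12]. We are not aware of an earlier necessary and sufficient condition for the existence of a relative certificate under speed limits.

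This paper gives one. Our starting point is the common gain of [1]. Once it is factored out, the outcome at a boundary point depends on a single complex number: the relative velocity seen from the direction of the barrier's gradient. Each speed limit makes a region of this plane losing for the robot. In the regime $\kappa<c_{\min}$, a certificate exists precisely when the two regions do not overlap.

The contributions, all for a single obstacle in the plane and a positive minimum speed $v_-$, are the following.

1. **Obstructions independent of authority.** If $V>v_-$, no certificate contains a state of relative speed below $V-v_-$, at any distance. If $V>(v_-+v_+)/2$, no certificate exists. Both statements hold for arbitrarily large robot authority and arbitrarily small positive obstacle capability, including in the center-of-mass model of [1] (Theorem 4).
2. **The exact threshold.** For the rear axle and an obstacle with acceleration norm at most $\kappa<c_{\min}$, we find the largest obstacle speed that admits a certificate, and the exact floor on certifiable relative speeds (Theorem 7).
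3. **The role of $\kappa<c_{\min}$.** This comparison is therefore not sufficient for a certificate to exist. It is not necessary either (Proposition 9).
4. **Unicycle obstacles.** Again for the rear axle, we give two-sided bounds, and the sharp turning authority for a robot of constant speed (Corollary 10 and Theorem 11).

Section II states the problem. Sections III and IV develop the obstructions and the construction, and Section V combines them. Section VI treats unicycle obstacles, Section VII evaluates the formulas, and Section VIII concludes.

## II. Background and Problem Statement

We identify the plane with $\mathbb C$ and write $x\cdot y=\operatorname{Re}(x\bar y)$.

### A. Kinematic Bicycle Model

The robot is the small-slip bicycle of [1], [5]. With heading $u=e^{i\theta}$ and center of mass $p_c$,
$$\dot p_c=(1+i\beta)vu,\qquad \dot\theta=v\beta/\ell_r,\qquad \dot v=a,$$
where $|a|\le a_{\max}$ and $|\beta|\le\beta_{\max}$. The rear axle $p_c-\ell_ru$ has velocity exactly $w=vu$, and
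$$\dot w=(a+iv^2\beta/\ell_r)\,u. \tag{1}$$
We write $b=\beta_{\max}/\ell_r$ and, following [1], $c_{\min}=\min\{a_{\max},bv_-^2\}$.

**Assumption 1.** The robot's speed stays in $[v_-,v_+]$, where $0<v_-\le v_+$.

The available accelerations thus form an interval $I(v)$. It is $[-a_{\max},a_{\max}]$, restricted to $a\le0$ when $v=v_+$ and to $a\ge0$ when $v=v_-$.

### B. Obstacle Capability

The obstacle's velocity $z$ satisfies $|z|\le V$. We use two models, with all constants positive.

- **Model (D).** The acceleration lies in a disc: $|\dot z|\le\kappa$. This is the information carried by the scalar capability of [1].
- **Model (U).** The obstacle is a unicycle: $z=v_oe^{i\theta_o}$ with $0\le v_o\le V$, $|\dot v_o|\le A$ and $|\dot\theta_o|\le\Omega$.

We put $\kappa_0=\kappa$ in (D) and $\kappa_0=A$ in (U).

### C. Relative Certificates

Let $p$ be the obstacle's position relative to the rear axle, and let $q=z-w$, so that $\dot p=q$. A relative state $(p,q)$ is *realizable* if it arises from admissible velocities, that is, if $v_--V\le|q|\le v_++V$. Fix a safety radius $r>0$.

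**Definition 1 (Relative certificate).** A *relative certificate* is a nonempty closed set $S$ of realizable states with $|p|\ge r$ that has the following property. For every joint state whose relative state lies in $S$, and every admissible obstacle motion from it, some admissible robot motion keeps $(p,q)\in S$ for all $t\ge0$. It is a *LoS certificate* if it is also invariant under rotations.

The definition is deliberately weak. The robot may use the full state, and even the obstacle's future. Only the set must be relative. Our negative results therefore apply to every barrier function of $(p,q)$ under every controller.

In [1] the position is measured from the center of mass, which gives $\dot p=q-iv\beta u$. We use the rear axle unless stated otherwise. Enlarging $r$ by $\ell_r$ then protects the center of mass.

**Remark 1.** If $V<v_+$, every sufficiently distant joint state is safe. The robot accelerates to $v_+$ and turns directly away from the obstacle's initial bearing. This takes time at most $T=(v_+-v_-)/a_{\max}+\pi/(bv_+)$, and succeeds when $|p|\ge r+T(v_++V)$. The question is whether safety can be expressed by an *invariant* set of relative states.

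### D. The Gradient Frame

Let $h(p,q)$ be differentiable with $\Lambda=|\nabla_qh|>0$, and put $n=-\nabla_qh/\Lambda$. Then
$$\dot h=\nabla_ph\cdot q+\Lambda\,n\cdot(\dot w-\dot z). \tag{2}$$
The factor $\Lambda$ is the common gain of [1]. Rotate the plane so that $n=1$. A robot with velocity $w=ve^{i\gamma}$ can then raise $n\cdot\dot w$ to
$$\sigma(w)=\max_{a\in I(v)}a\cos\gamma+bv^2|\sin\gamma|. \tag{3}$$
For the obstacle, $n\cdot\dot z\le\sigma_o$. Here $\sigma_o=\kappa$ in (D), and $\sigma_o=A|\cos\psi|+\Omega|z||\sin\psi|$ in (U), where $\psi$ is its heading. This bound is attained when $0<|z|<V$.

In the rotated frame, the relative state fixes only the difference
$$\zeta=w-z=q\,\overline{\nabla_qh}/\Lambda. \tag{4}$$

**Definition 2 (Lost and won points).** A *splitting* of $\zeta$ is an admissible pair $(w,z)$ with $w-z=\zeta$, together with an obstacle heading in (U). The point $\zeta$ is *lost* if some splitting with $0<|z|<V$ has $\sigma<\sigma_o$. It is *won with margin $\epsilon$* if every splitting has $\sigma\ge\sigma_o+\epsilon$.

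Both properties are invariant under conjugation. Holding $w$ fixed and varying $z$ shows that the lost set is open. It also shows that the gap $\sigma_o-\sigma$ can be chosen uniformly positive on each compact subset of the lost set.

## III. Obstructions to a Certificate

Throughout this section $S$ is a relative certificate.

### A. Two Consequences of Invariance

The first lemma is Nagumo's condition. The second is the classical distance argument for invariance [13].

**Lemma 1.** Let a $C^1$ function $W$ have a local minimum over $S$ at $(p,q)$. Let $(w,z)$ be admissible with $z-w=q$, and let $f$ be the initial acceleration of an admissible obstacle motion. Then, for some $a\in I(v)$ and $|\beta|\le\beta_{\max}$,
$$\nabla_pW\cdot\dot p+\nabla_qW\cdot(f-\dot w)\ge0, \tag{5}$$
with $\dot w$ given by (1). This holds for either reference point.

*Proof.* Let the robot reply so that the state stays in $S$. Expand $W(p(t),q(t))\ge W(p,q)$ to first order in $t$. The inputs enter through their averages over $[0,t]$, and the average of $a$ is $(v(t)-v)/t\in I(v)$. Let $t\downarrow0$ along a sequence on which the averages converge. ∎

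**Lemma 2.** Let $(p_*,q_*)(t)$ start in $S$, with $\dot p_*=q_*$ and $q_*$ Lipschitz with constant $\epsilon$. Suppose there is $\delta>0$ such that every nearest point $(p,q)\in S$ to $(p_*,q_*)(t)$, at distance at most $\delta$, satisfies
$$(p-p_*)\cdot q\ge\epsilon|q-q_*|. \tag{6}$$
Then the path stays in $S$.

*Proof.* Let $d(t)$ be the distance from the path to $S$. For almost every $t$ with $d\le\delta$,
$$\tfrac{d}{dt}\tfrac12d^2\le-(p-p_*)\cdot q_*-(q-q_*)\cdot\dot q_*\le(p-p_*)\cdot(q-q_*)\le\tfrac12d^2 .$$
Gronwall's inequality gives $d\equiv0$. ∎

### B. Lost Circles

**Proposition 3.** Let $s>0$, and suppose that every point of the circle $|\zeta|=s$ is lost.

(i) No relative certificate contains a state with $|q|=s$.

(ii) If also $|s-v_-|<V$ and $|s-v_+|<V$, no relative certificate exists.

*Proof.* (i) A closed annulus around the circle is lost with a uniform gap $\epsilon$. Consider a path with $|q_*|=s$, and a nearest point of $S$ close to it. Apply Lemma 1 with $W$ equal to half the squared distance to $(p_*,q_*)$. Using a losing splitting of the corresponding $\zeta$, we obtain (6). If $q=q_*$, any splitting gives (6).

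By Lemma 2, every path of speed $s$ and curvature at most $\epsilon/s^2$ that starts in $S$ stays in $S$. One such path goes straight until it is far from the origin, turns toward the origin, and reaches $p=0$. This contradicts $|p|\ge r$.

(ii) For small $\epsilon>0$, minimize $W=\big||q|-s\big|+\epsilon\sqrt{1+|p|^2}$ over $S$. The minimum is attained, and $|q|\ne s$ there by (i). Write $q=|q|\hat q$ with $|\hat q|=1$.

If $|q|>s$, take
$$w=-v_+\hat q,\qquad z=(|q|-v_+)\hat q,\qquad f=-\kappa_0\hat q. \tag{7}$$
This is admissible because $-V<|q|-v_+\le V$. In (U), if $z=0$, choose the heading along $f$. The second term of (5) equals $-\kappa_0+a\le-\kappa_0$.

If $|q|<s$, take $w=-v_-\hat q$, $z=(|q|-v_-)\hat q$ and $f=\kappa_0\hat q$. This is admissible because $-V\le|q|-v_-<V$. The second term equals $-\kappa_0-a\le-\kappa_0$. When $q=0$, apply Lemma 1 to the smooth majorant of $W$ in which $\big||q|-s\big|$ is replaced by $s-\hat q\cdot q$.

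In both cases the first term of (5) is $O(\epsilon)$, a contradiction. ∎

### C. Obstructions That No Authority Removes

**Theorem 4.** The following hold in models (D) and (U), for either reference point, and for all positive input bounds.

(i) No relative certificate contains a state with $|q|<V-v_-$.

(ii) If $V>(v_-+v_+)/2$, no relative certificate exists.

*Proof.* Suppose $S$ violates (i) or (ii). In both cases $V>v_-$.

*Step 1: $S$ contains a state with $q=0$.* Minimize $|q|+\epsilon\sqrt{1+|p|^2}$ over $S$ for small $\epsilon$, and suppose $q\ne0$ at the minimizer.

If $|q|<V-v_-$, which is automatic in case (i), take $w=v_-\hat q$, $z=(|q|+v_-)\hat q$ and $f=-\kappa_0\hat q$. Otherwise we are in case (ii) and $|q|\ge V-v_->v_+-V$, so (7) is admissible. Either way, the left side of (5) is at most $-\kappa_0+O(\epsilon)$, a contradiction.

*Step 2: slow paths stay in $S$.* Fix $\delta>0$ with $2\delta<\min\{v_-,V-v_-\}$, and consider a path with $|q_*|\le\delta$. At a nearest point within distance $\delta$, put $\xi=p-p_*$ and $\mu=q-q_*$.

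Take $w=v_-u$. For the rear axle, choose $u$ parallel to $\mu$. For the center of mass, choose it parallel to $\mu+(\ell_r/v_-)\xi$. Fix its sign so that $\mu\cdot u\ge0$. Apply Lemma 1 to half the squared distance. The terms in $\beta$ cancel, and the term in $a$ is $-a\,\mu\cdot u\le0$.

The obstacle speed $|q+w|$ lies in $[v_--2\delta,v_-+2\delta]\subset(0,V)$. The obstacle can therefore accelerate in every direction at a fixed positive rate, and (6) follows.

By Lemma 2, a slow straight path from the state of Step 1 to $p=0$ stays in $S$. This contradicts $|p|\ge r$. ∎

## IV. Construction of a Certificate

Write $\rho=|p|$, $s=|q|$ and $\phi=\arg(q/p)\in(-\pi,\pi]$. Thus $\phi=0$ is directly receding and $\phi=\pi$ is head-on. Our barriers are cones whose aperture depends on relative speed and range:
$$h=\Phi(s)+k(\rho-r)-H(\phi). \tag{8}$$
Here $H(\phi)=|\phi|$ for $|\phi|\ge\phi_1$, and $H(\phi)=(\phi^2+\phi_1^2)/(2\phi_1)$ otherwise. The profile $\Phi$ is obtained by integrating along a curve of won points.

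**Proposition 5.** Let $0<s_b<s_a<v_+$ and $\epsilon>0$. Let $\eta_0:[s_a,\infty)\to[0,\pi/2]$ be continuous and vanish exactly at $s_a$, with
$$\int_{s_a}^\infty\cot\eta_0(s)\,\frac{ds}{s}\le\frac\pi2. \tag{9}$$
Suppose that the curve $se^{i\eta_0(s)}$ and a neighborhood of the real segment $[s_b,s_a]$ are won with margin $\epsilon$.

Then there are $k,\phi_1>0$ and a nondecreasing $\Phi\in C^1(s_b,\infty)$ such that the realizable states with $\rho\ge r$, $s>s_b$ and $h\ge0$ form a LoS certificate. For each $s'>s_b$, it contains all realizable states with $s\ge s'$ and $\rho\ge\max\{r,\ r+(\pi-\Phi(s'))/k\}$. It is enforced by a locally Lipschitz feedback of the joint state and a continuously tracked value of $\phi$.

*Proof.* *The profile.* Choose $s_1\in(s_a,v_+)$ so close to $s_a$ that $\eta_1=\eta_0(s_1)\le\pi/4$ and the sector $\{se^{i\eta}:s_b\le s\le s_1,\ |\eta|\le\eta_1\}$ is won. Let $\eta(s)$ rise linearly from $0$ to $\eta_1$ on $[s_b,s_1]$, and let $\eta=\eta_0$ afterwards. Define
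$$J=\int_{s_1}^\infty\cot\eta(t)\,\frac{dt}t<\frac\pi2,\qquad \phi_1=\frac{\pi/2-J}{2},\qquad \Phi(s)=\phi_1+\int_{s_1}^s\cot\eta(t)\,\frac{dt}t .$$
Then $\sup\Phi<\pi/2$, and $\Phi(s)\to-\infty$ as $s\downarrow s_b$. In particular the proposed set is closed. Fix $0<k<\epsilon/(2(v_++V)^2)$.

*The boundary inequality.* Let $\phi$ range over $\mathbb R$, following it continuously in time from its principal value. Then $h$ is $C^1$, and
$$\nabla_qh=\frac q{s^2}(\cot\eta-iH'),\qquad \nabla_ph\cdot q=ks\cos\phi+\frac{s}{\rho}H'\sin\phi .$$
Consider a point of $\Sigma=\{h=0,\ \rho\ge r\}$.

If $|\phi|\ge\phi_1$, then $|H'|=1$, and (4) gives $\zeta=se^{\pm i\eta(s)}$. If $|\phi|<\phi_1$, then $\Phi(s)\le H<\phi_1$, so $s<s_1$ and $|\arg\zeta|\le\eta(s)\le\eta_1$. In both cases $\zeta$ is won and $\Lambda\ge1/s$.

If $|\phi|\le\pi$, then $H'\sin\phi\ge0$. If $|\phi|>\pi$, then $k\rho>|\phi|-\Phi>1$. In both cases $\nabla_ph\cdot q\ge-2ks$. By (2), at every joint state over $\Sigma$, some input with $a\in I(v)$ gives
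$$\dot h\ge\epsilon/s-2ks>0$$
against all obstacle inputs.

*The feedback.* Each such input keeps $\dot h$ positive on a neighborhood of its state. It also stays admissible there, because $I(v')\supseteq I(v)$ for $v'$ near $v$. Glue these inputs, and the zero input off $\Sigma$, by a smooth partition of unity, as in [14]. Since $\dot h$ is affine in the input, the resulting feedback gives $\dot h>0$ near $\Sigma$. It also respects the speed limits.

*Invariance.* If $\rho=r$ and $h\ge0$, then $|\phi|\le\Phi<\pi/2$, so $\dot\rho=s\cos\phi>0$. Hence neither $h\ge0$ nor $\rho\ge r$ can be the first constraint to fail. The bound $\Phi(s)\ge-k(\rho-r)$ keeps $s$ away from $s_b$ on bounded time intervals. Replacing $\phi$ by its principal value does not decrease $h$, so the proposed set is invariant. The range statement follows from $H\le\pi$. ∎

**Remark 2.** The barrier (8) has a crease at $\phi=\pi$, where the robot picks a side. A differentiable barrier that is even in $\phi$, such as the parabolic one, has $\zeta=\pm s$ at head-on states. In (D) the value $-s$, which calls for braking, is lost whenever $|s-v_-|<V$. A related loss of authority motivates the hybrid barriers of [9].

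## V. The Exact Threshold

This section concerns model (D).

### A. The Weak Velocities

Assume $\kappa<c_{\min}$. Define $\alpha_\pm\in(0,\pi/2)$ by $\sin\alpha_\pm=\kappa/(bv_\pm^2)$, and put
$$X_\pm=v_\pm\cos\alpha_\pm,\qquad Y_\pm=v_\pm\sin\alpha_\pm=\frac{\kappa}{bv_\pm}.$$
Consider the two arcs
$$B_+=\{v_+e^{i\gamma}:|\gamma|<\alpha_+\},\qquad B_-=\{-v_-e^{i\gamma}:|\gamma|<\alpha_-\},$$
and let $B=B_+\cup B_-$. Their upper endpoints are $P_+=X_++iY_+$ and $P_-=-X_-+iY_-$.

We use the following monotonicity repeatedly.

**(M)** For fixed $s$, as $\eta$ increases on $[0,\pi]$, the distance from $se^{i\eta}$ to $B_+$ is nondecreasing and its distance to $B_-$ is nonincreasing.

**Lemma 6.** If $\operatorname{dist}(\zeta,B)<V$, then $\zeta$ is lost. For each $V'>V$, the points with $\operatorname{dist}(\zeta,B)\ge V'$ are won with a common positive margin.

*Proof.* By (3), $\sigma\ge c_{\min}>\kappa$ unless $v=v_+$ and $\cos\gamma>0$, or $v=v_-$ and $\cos\gamma<0$. In these two cases $\sigma=bv^2|\sin\gamma|$. Thus $\sigma<\kappa$ exactly on $B$, which gives the first claim.

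Moreover, $\sigma-\kappa$ is bounded below by a positive constant on admissible velocities at distance at least $V'-V$ from $B$. This gives the second claim. ∎

### B. Necessary and Sufficient Condition

Define
$$\boxed{\;V^*=\tfrac12|P_+-P_-|=\tfrac12\sqrt{v_+^2+v_-^2+2v_+v_-\cos(\alpha_++\alpha_-)}\;} \tag{10}$$
and
$$s_0=\begin{cases}\sqrt{V^2-Y_-^2}-X_-,&V>v_-,\\[2pt] 0,&V\le v_-.\end{cases} \tag{11}$$
For $s>0$, the distance from the real point $s$ to $B_-$ is $|s-P_-|$. It is less than $V$ when $s<s_0$, and greater than $V$ when $s>s_0$.

**Theorem 7.** Consider model (D) with $\kappa<c_{\min}$.

(i) *Threshold.* A relative certificate exists if and only if $V\le V^*$. In that case a LoS certificate exists.

(ii) *Floor.* No relative certificate contains a state with $|q|<s_0$.

(iii) *Attainment.* If $V<V^*$ and $s'>s_0$, a certificate of the form (8) contains all sufficiently distant realizable states with $|q|\ge s'$.

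In particular, if $V<\min\{v_-,V^*\}$, one certificate covers every realizable state beyond a finite range.

*Proof.* *Necessity in (i).* Let $V>V^*$, $M=(P_++P_-)/2$ and $m=|M|>0$. The point $M$ lies in the upper half-plane, within distance $V^*$ of both arcs. By (M) and conjugation, the whole circle $|\zeta|=m$ is within $V^*$ of $B$. It is therefore lost. Also $|m-v_\pm|\le|M-P_\pm|<V$. Proposition 3(ii) applies.

*Part (ii).* For $0<s<s_0$, (M) places the circle $|\zeta|=s$ within distance $|s-P_-|<V$ of $B_-$. Proposition 3(i) applies. If $s_0>0$, Theorem 4(i) excludes $q=0$.

*Part (iii), $v_-<v_+$.* Lemma 12 in Appendix A supplies real numbers $C>R>0$ with $C-R\le v_+-V^*$. With $s_2=\sqrt{C^2-R^2}$, the circle $|\zeta-C|=R$ and the ray $\{is:s\ge s_2\}$ are at distance at least $V^*$ from $B$.

Put $s_a=C-R$. This point lies on the circle, so $s_a>s_0$. Choose $s_b\in(s_0,\min\{s',s_a\})$. The segment $[s_b,s_a]$ is at distance at least $V^*$ from $B_+$, and at least $|s_b-P_-|>V$ from $B_-$. By Lemma 6, a neighborhood of it is won with a positive margin.

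For $s_a\le s\le s_2$, the circle has polar form $se^{i\eta_c(s)}$ with
$$\cos\eta_c=\frac{s^2+s_2^2}{2Cs}.$$
The identity $4C^2s^2-(s_2^2+s^2)^2=4R^2s^2-(s_2^2-s^2)^2$ gives
$$\frac{\cot\eta_c(s)}{s}=\frac{d}{ds}\arccos\frac{s_2^2-s^2}{2Rs}. \tag{12}$$
The arccosine rises from $0$ at $s_a$ to $\pi/2$ at $s_2$. Hence the integral of (12) over $[s_a,s_2]$ is $\pi/2$.

By (M), the arc of $|\zeta|=s_2$ from the circle to $is_2$ is also at distance at least $V^*$ from $B$. Let $\eta_0=\eta_c$ until just before $s_2$. Then raise it continuously to $\pi/2$, keeping $\eta_0\ge\eta_c$, and set $\eta_0=\pi/2$ for $s\ge s_2$. If the transition is short enough, the curve stays at distance at least $(V+V^*)/2$ from $B$. Condition (9) holds, so Proposition 5 applies.

*Part (iii), $v_-=v_+=v$.* Now $V^*=X_+<v$, and the imaginary axis is at distance $V^*$ from $B$. Points with $|\zeta|<v-V$ have no splitting, so they are won vacuously. Take
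$$s_a=\frac{v-V}2,\qquad s_b=\frac{s_a}2,\qquad \eta_0(s)=\min\{\pi/2,\ 2\arccos(s_a/s)\}. \tag{13}$$
This curve reaches the imaginary axis at $s=\sqrt2s_a<v-V$. It satisfies (9), because the smaller function $\arccos(s_a/s)$ satisfies (9) with equality. Proposition 5 applies and covers all realizable relative speeds.

*Sufficiency in (i).* For $V<V^*$ this follows from (iii). The case $V=V^*$ is a limiting argument, given in Appendix B. At that value we obtain a certificate in the sense of Definition 1, but claim no feedback law. ∎

**Corollary 8.** Under the hypotheses of Theorem 7, $V^*<(v_-+v_+)/2$, and $V^*$ tends to this mean as $\kappa\to0$. Also $V^*\le X_+$, with equality when $v_-=v_+$.

*Proof.* The first two claims follow from (10). For the third, note that
$$X_+-X_-=\frac{v_+^2-v_-^2+Y_-^2-Y_+^2}{X_++X_-}\ge v_+-v_-, \tag{14}$$
and $Y_--Y_+=(Y_-/v_+)(v_+-v_-)\le v_+-v_-$. Therefore $2V^*\le X_++X_-+Y_--Y_+\le2X_+$. Equality for $v_-=v_+$ is immediate from (10). ∎

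Thus the threshold is largest for a robot that never slows down. A relative certificate must cover every admissible speed, so the freedom to slow down is a liability for it.

### C. Beyond the Authority Comparison

Theorem 7 shows that $\kappa<c_{\min}$ does not guarantee a certificate. The next result shows that it is not needed either, since $c_{\min}\to0$ as $v_-\to0$.

**Proposition 9.** In model (D), suppose $\kappa<\min\{a_{\max},bv_+^2\}$ and
$$2V<\sqrt{v_+^2-\frac{\kappa^2}{b^2v_+^2}}-\frac{\kappa}{a_{\max}}\sqrt{\frac\kappa b}.$$
Then a LoS certificate exists for every $v_-\in(0,v_+]$.

*Proof.* Choose $\kappa'>\kappa$ for which the hypotheses still hold. With $\kappa'$ in place of $\kappa$, write the right side as $x_2-x_1$, where $x_2$ is its first term.

Suppose $\sigma(w)<\kappa'$ and $\operatorname{Re}w>0$. If $|w|=v_+$, then $\operatorname{Re}w>x_2$. If $|w|<v_+$, then (3) forces $\cos\gamma<\kappa'/a_{\max}$ and $bv^2<\kappa'$, so $\operatorname{Re}w<x_1$.

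A strip around the line $\operatorname{Re}\zeta=s_a:=(x_1+x_2)/2$ is therefore won with margin $\kappa'-\kappa$. Apply Proposition 5 with $\eta_0=\arccos(s_a/s)$ and $s_b$ close to $s_a$. ∎

## VI. Unicycle Obstacles

We now consider model (U), and write $V^*(\kappa)$ for (10).

### A. Variable Robot Speed

**Corollary 10.** Let $\kappa_1=\min\{A,V\Omega\}$ and $\kappa_2=\sqrt{A^2+V^2\Omega^2}$.

(i) If $\kappa_2<c_{\min}$ and $V\le V^*(\kappa_2)$, a LoS certificate exists.

(ii) If $\kappa_1<c_{\min}$ and $V>V^*(\kappa_1)$, no relative certificate exists.

*Proof.* Every unicycle motion is a motion of (D) with $\kappa=\kappa_2$. This gives (i).

For (ii), form $B$ and $m$ with $\kappa=\kappa_1$. Choose $s\ne v_\pm$ so close to $m$ that $|s-v_\pm|<V$ and the circle $|\zeta|=s$ is within distance less than $V$ of $B$. Let $\zeta$ lie on this circle, with $|\zeta-w_0|<V$ for some $w_0\in B_+$. The case of $B_-$ is the same.

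If $|\zeta-v_+|<V$, the splitting with $w=v_+$ has $\sigma=0<\sigma_o$. Otherwise move $w$ along the arc from $w_0$ toward $v_+$. Then $\sigma(w)\le\sigma(w_0)<\kappa_1$, while $|z|$ comes arbitrarily close to $V$ from below. Since $\sigma_o\ge\min\{A,\Omega|z|\}$, the point $\zeta$ is lost. Proposition 3(ii) applies. ∎

### B. Constant Robot Speed

**Theorem 11.** Consider model (U) with $v_-=v_+=v$. Put $c=bv^2$ and, for $V<v$,
$$\Gamma(V)=\sqrt{V^2\Omega^2+\frac{A^2}{1-V^2/v^2}} .$$

(i) If $V<v$ and $c>\Gamma(V)$, a certificate of the form (8) covers all sufficiently distant realizable states.

(ii) If $V\ge v$, or if $V<v$ and $c<\Gamma(V)$, no relative certificate exists.

*Proof.* (i) Let $\nu=V/v$. A splitting of an imaginary $\zeta$ has $\operatorname{Re}w=|z|\cos\psi$. Hence
$$\sigma\ge cN,\qquad N=\sqrt{\sin^2\psi+(1-\nu^2)\cos^2\psi}.$$
The Cauchy–Schwarz inequality gives $\sigma_o\le\Gamma(V)N$. The imaginary axis is thus won with margin $(c-\Gamma(V))\sqrt{1-\nu^2}$. Apply Proposition 5 with (13).

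(ii) Choose $0<U<\min\{V,v\}$ with $c<\Gamma(U)$, and now put $\nu=U/v$. Define $\psi,\gamma\in(0,\pi/2)$ and $t>0$ by
$$(A,U\Omega)=t\big((1-\nu^2)\cos\psi,\ \sin\psi\big),\qquad \cos\gamma=\nu\cos\psi .$$
Then $\Gamma(U)=t\sin\gamma$. Moreover $ve^{i\gamma}-Ue^{-i\psi}=is$, where $s=v\sin\gamma+U\sin\psi$.

Rotate this splitting by $e^{-i\tau}$, for $0\le\tau\le\gamma$. This gives a splitting of $ise^{-i\tau}$ with
$$\sigma_o-\sigma\ge F(\tau):=A\cos(\psi+\tau)+U\Omega\sin(\psi+\tau)-c\sin(\gamma-\tau).$$
Direct substitution yields
$$F(0)=(\Gamma(U)-c)\sin\gamma>0,\qquad F(\gamma)=t\cos\gamma\,\big(1-\nu\cos(\psi+\gamma)\big)>0 .$$
The function $F$ is a linear combination of $\cos\tau$ and $\sin\tau$, and $\gamma<\pi$. It is therefore positive on $[0,\gamma]$.

We may assume $s\ne v$. Indeed, $s$ increases strictly with $\psi$ when $\cos\gamma=\nu\cos\psi$, and both strict inequalities survive a small change of $\psi$.

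For $|\zeta|=s$ and $0\le\arg\zeta\le\pi/2-\gamma$, we have $0<|v-\zeta|\le U$. The splitting with $w=v$ then has $\sigma=0<\sigma_o$. So the quarter circle $0\le\arg\zeta\le\pi/2$ is lost. At constant speed, the lost set is also invariant under $\zeta\mapsto-\zeta$, so the whole circle is lost. Finally $|s-v|\le U<V$, and Proposition 3(ii) applies. ∎

**Remark 3.** The critical turning rate is the root-sum-square of $V\Omega/v$ and $A/\sqrt{v^2-V^2}$. Bounding the two obstacle inputs separately, as is customary in velocity-obstacle analyses [6], [7], leads to their sum. The sum is always larger, by a factor of up to $\sqrt2$. Part (ii) shows that no change of shape can lower the requirement further.

## VII. Results

Table I evaluates the formulas at the parameters of [1]: $a_{\max}=5$, $b=1.4$, $v_+=3.5$ and $\kappa=0.98$, or $A=0.5$ and $\Omega=0.4$, in SI units. No simulation is involved. By Remark 1, every sufficiently distant obstacle with $V<3.5$ can be outrun in each row.

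**Table I.** Largest obstacle speed admitting a relative certificate.

| Model | $v_-$ | Threshold (m/s) | Source |
|---|---|---|---|
| (D) | 1.0 | 2.119 | Theorem 7 |
| (D) | 3.5 | 3.494 | Theorem 7 |
| (U) | 1.0 | between 2.11 and 2.23 | Corollary 10 |
| (D) | 0.2, as in [5] | between 1.66 and 1.85 | Proposition 9, Theorem 4 |

In the first row $\kappa<c_{\min}=1.4$. Even so, no certificate exists against an obstacle with 61% of the robot's top speed. In the last row $\kappa=17.5\,c_{\min}$, and certificates still exist.

At the nominal obstacle speed $V=1.2$ of [1], with $v_-=1$, the floor in model (D) is $s_0\approx0.26$ m/s. In the center-of-mass model of [1] with a unicycle obstacle, Theorem 4 excludes all relative speeds below $0.2$ m/s. This does not contradict the conditional guarantee of [1]. It shows that a lower bound on relative speed, imposed there to keep the barrier well conditioned, cannot be removed by any choice of shape.

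## VIII. Conclusion

Under speed limits, an invariant safe set can fail to exist in relative coordinates even though escape is easy. For a rear-axle bicycle that out-authorizes one acceleration-bounded obstacle, we determined exactly when such a set exists and which relative speeds it can cover at long range. For a designer, the results identify when reshaping a barrier cannot help. One must then narrow the speed range or let the barrier depend on absolute velocity.

We have only bounds when $\kappa\ge c_{\min}$, and when a variable-speed robot faces a unicycle obstacle. The exact threshold for the center-of-mass model also remains open, as does the threshold for certificates that may depend on the robot's speed but not its heading.

## References

[1] C. K. Sah, B. Banday, and J. Keshavan, "Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles," arXiv:2609.37126, 2026.

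[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robot. Res.*, vol. 17, no. 7, 1998.

[4] B. G. Goswami, M. Tayal, K. Rajgopal, P. Jagtap, and S. Kolathaya, "Collision cone control barrier functions: Experimental validation on UGVs for kinematic obstacle avoidance," in *Proc. ACC*, 2024.

[5] H. K. Park, T. Kim, and D. Panagou, "Beyond collision cones: Dynamic obstacle avoidance for nonholonomic robots via dynamic parabolic control barrier functions," in *Proc. ICRA*, 2026.

[6] A. Haraldsen, M. S. Wiig, and K. Y. Pettersen, "Vehicle safety of the velocity obstacle algorithm," in *Proc. CDC*, 2020.

[7] A. Haraldsen, M. S. Wiig, A. D. Ames, and K. Y. Pettersen, "Safety-critical control of nonholonomic vehicles in dynamic environments using velocity obstacles," in *Proc. ACC*, 2024.

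[8] A. Kashiri and Y. Yazıcıoğlu, "SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance," arXiv:2610.08332, 2026.

[9] M. Marley, R. Skjetne, and A. R. Teel, "Synergistic control barrier functions with application to obstacle avoidance for nonholonomic vehicles," in *Proc. ACC*, 2021.

[10] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, no. 4, 1996.

[11] I. M. Mitchell and C. J. Tomlin, "Overapproximating reachable sets by Hamilton–Jacobi projections," *J. Sci. Comput.*, vol. 19, 2003.

[12] N. J. Bhave and P. Khound, "Transferable neural CBFs via generalized closure," arXiv:2611.20929, 2026.

[13] J.-M. Bony, "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés," *Ann. Inst. Fourier*, vol. 19, 1969.

[14] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, no. 11, 1983.

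## Appendix A: The Separating Circle

**Lemma 12.** Let $\kappa<c_{\min}$ and $v_-<v_+$, and put
$$C=\frac{v_+X_++v_-X_-}{v_+-v_-},\qquad R=\frac{v_++v_-}{v_+-v_-}\,V^* .$$
Then $0<C-R\le v_+-V^*$. With $s_2=\sqrt{C^2-R^2}$, the circle $|\zeta-C|=R$ and the ray $\{is:s\ge s_2\}$ are at distance at least $V^*$ from $B$.

*Proof.* *The circle.* Since $v_+Y_+=v_-Y_-$, we have
$$C=\frac{v_+P_+-v_-P_-}{v_+-v_-}.$$
Hence $|C-P_+|=R-V^*$ and $|C-P_-|=R+V^*$. Because $C>0$, the endpoints of $B_+$ are its farthest points from $C$, and the endpoints of $B_-$ are its nearest. This proves the claim for the circle. It also gives $|C-v_+|\le R-V^*$, so $C-R\le v_+-V^*$.

*The radius $s_2$.* Let $\bar v=(v_++v_-)/2$, $\delta=(v_+-v_-)/2$ and $m=|P_++P_-|/2$. Expanding $|C|^2$ and using the parallelogram law $m^2+V^{*2}=(v_+^2+v_-^2)/2$ gives
$$C^2-R^2=v_+^2+v_+v_-+v_-^2-V^{*2}=2\bar v^2+m^2>0 .$$
In particular $C>R$ and $s_2>Y_-$.

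*The ray.* For $s>0$, the distances from $is$ to the two arcs are $|is-P_\pm|$. Since $v_+\ge v_-$ and $Y_+\le Y_-$, we have $|is-P_+|\ge|is-P_-|$. The latter increases for $s\ge Y_-$, so it suffices to check $s=s_2$. There
$$|is_2-P_-|^2-V^{*2}=2\,(v_-\bar v+m^2-s_2Y_-).$$
Using $Y_-\le v_-$, we find
$$(v_-\bar v+m^2)^2-s_2^2Y_-^2\ge m^2(v_+v_-+m^2)-Y_-^2\bar v^2. \tag{15}$$
Put $y=Y_-/v_+$. The point $(P_++P_-)/2$ has imaginary part $y\bar v$, and real part at least $\delta$ by (14). Thus $m^2\ge\delta^2+y^2\bar v^2$, and so $v_+v_-+m^2\ge\bar v^2(1+y^2)$. By Cauchy–Schwarz,
$$m^2(1+y^2)\ge(\delta y+y\bar v)^2=Y_-^2 .$$
The right side of (15) is therefore nonnegative, which proves the claim. ∎

## Appendix B: The Case $V=V^*$

Let $V_j\uparrow V^*$, and let $S_j$ be the certificates constructed in Theorem 7(iii) for the speed bounds $V_j$. They can be chosen so that $|q|$ is bounded below by a common positive constant. If $v_-<v_+$, take $s_b\ge(C-R)/2$. If $v_-=v_+$, realizability gives $|q|\ge v_+-V^*$.

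Each $S_j$ contains $(p,q)=(r,v_+)$, because $\Phi(v_+)\ge\phi_1>H(0)$. Let $S$ be the set of subsequential limits of sequences $(p_j,q_j)\in S_j$. It is nonempty, closed and rotation invariant, and consists of realizable states with $|p|\ge r$.

Take $(p,q)=\lim(p_j,q_j)$ along such a subsequence, and an admissible pair $(w,z)$ with $z-w=q$. We claim there are pairs $(w_j,z_j)\to(w,z)$, admissible for $V_j$, with $z_j-w_j=q_j$.

Suppose first that admissible velocities $w'$ with $|q+w'|<V^*$ exist arbitrarily near $w$. Each is admissible for $(q_j,V_j)$ when $j$ is large, and a diagonal choice proves the claim. Otherwise $w$ is a local minimizer of $|q+\cdot|$ on the annulus $v_-\le|\cdot|\le v_+$, with value $V^*$. Since $q\ne0$, it is the unique global minimizer. Any admissible choice of $w_j$ then converges to it.

Given an obstacle motion $z(t)$ starting from $z$, let $z_j(t)$ be the nearest-point projection of $z(t)-z+z_j$ onto the disc of radius $V_j$. These motions are admissible and converge uniformly to $z(t)$. For each of them, the robot has a reply that keeps the relative state in $S_j$.

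By the Arzelà–Ascoli theorem, a subsequence of the replies converges locally uniformly. The limit is admissible, because the dynamics are affine in the input and the input set is compact and convex. Its relative state stays in $S$. Hence $S$ is a LoS certificate. ∎
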